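# Limits of Revising Networks of Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sloan, Szörényi and Turán showed that a zero-one threshold function of $n$ variables can be revised with $O(d\log n)$ membership and proper equivalence queries, where $d$ is the number of edits. We show that this result fails for very small networks of such functions. For every fixed monotone output gate that depends on all its inputs, other than AND and OR, one edit can cost $\Theta(n)$ queries. When the output gate is the majority of $k$ inputs, efficient revision requires hypotheses built from $2^{\Omega(k)}$ zero-one threshold functions, however they are combined. For one fixed, non-monotone output gate with five inputs, proper revision at any fixed distance $d\ge2$ takes $\Theta(n^d)$ queries, and proper learning takes exponentially many. Finally, properly revising a disjunction of $k$ threshold functions at distance one can require $k^{\Omega(k)}$ queries. The lower bounds are unconditional and apply to randomized algorithms.

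## 1 Introduction

In theory revision, a learner receives a nearly correct formula and must repair it by asking queries. The learner is *efficient* if the number of queries is polynomial in the number $d$ of edits needed and in $\log n$, where $n$ is the number of variables. Sloan, Szörényi and Turán [10] gave an $O(d\log n)$ algorithm for threshold functions with weights zero and one. Its equivalence queries are *proper*: each hypothesis is itself such a function. Neural networks were one motivation for that work, which ends by asking about disjunctions of boundedly many threshold functions.

Earlier results suggest that small networks might be tractable. Hegedűs and Indyk [5] properly learn disjunctions of two or three zero-one threshold functions with polynomially many queries. Their negative results are computational and let the number of functions grow with $n$. Goldsmith, Sloan and Turán [3] efficiently revise monotone DNF with a bounded number of terms, and their hard instances have a growing number of terms.

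We study networks $F(T_1,\dots,T_k)$, where the output gate $F$ is fixed and the zero-one threshold functions $T_j$ may be edited. We prove four lower bounds.

- If $F$ is monotone, depends on all its inputs, and is neither AND nor OR, then one deletion can cost $\Omega(n)$ queries (Theorem 4). The majority of three is an example. So among monotone gates, the extension proposed in [10] and its dual are the only ones that can succeed.
- For the majority of $k$ inputs, a bound linear in $n$ holds at distance less than $2^{k-1}$, even if hypotheses may be arbitrary functions of about $2^k/\sqrt k$ threshold functions (Theorem 5). At this distance $2^{O(k)}$ threshold functions suffice for a logarithmic bound (Proposition 6).
- For a particular non-monotone gate with five inputs and fixed $d\geq 2$, proper revision is as hard as trying all possible edits, up to a constant factor (Theorem 7).
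- For proper revision of disjunctions, the dependence on $k$ must be superexponential (Theorem 8).

The first two bounds rest on the following effect. Delete a random variable of a large block from one unit. On inputs where the block is almost all zeros, the deletion usually does nothing. Where the block is almost all ones, it usually acts like raising the threshold by one. The other units can mask all inputs between these extremes. Membership queries then reveal little, while a hypothesis needs two units to imitate the two typical behaviors.

**Organization of paper** Section 2 contains the definitions and two general lemmas. Section 3 treats monotone output gates and the size of hypotheses. Section 4 gives the remaining lower bounds and some open problems. The Appendix illustrates the construction for three units.

## 2 Preliminaries

Let $X$ be a set of $n$ variables. We identify $x\in\{0,1\}^X$ with its set of ones and write $x(S)=|x\cap S|$. The truth value of a statement $P$ is $[P]$. A *threshold function* always means a function $\mathrm{TH}_S^\theta(x)=[x(S)\ge\theta]$, with *support* $S$ and integer *threshold* $\theta$. We may take $0\le\theta\le n+1$.

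For $F:\{0,1\}^k\to\{0,1\}$, an *$F$-network* is an expression $F(T_1,\dots,T_k)$ whose *units* $T_j$ are threshold functions. Let $\mathcal N_F$ be the class of functions computed by $F$-networks. Let $\mathcal G_K$ be the class of all Boolean functions of at most $K$ threshold functions. Thus $\mathcal N_F\subseteq\mathcal G_k$.

### 2.1 Revision

Following [10], an *edit* adds a variable to one support, deletes a variable from one support, or changes one threshold. The learner is given an initial $F$-network $\varphi$ and a number $d\geq1$. The target $\psi$ arises from $\varphi$ by at most $d$ edits.

A membership query at $x$ returns $\psi(x)$. An equivalence query on $h$ either confirms that $h=\psi$ or returns a point where they differ. The hypotheses and the final output must belong to a class $\mathcal H\supseteq\mathcal N_F$. Revision is *proper* if $\mathcal H=\mathcal N_F$.

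Let $Q_F(\mathcal H,n,d)$ be the least number of queries with which a randomized learner finds the target with probability at least $1/2$, for every $\varphi$, every $\psi$ and every choice of counterexamples. Computation time is unrestricted. Trying all candidates gives

$$Q_F(\mathcal H,n,d)\le(1+k(2n+1))^d. \tag{1}$$

If all Boolean functions are allowed as hypotheses, the halving algorithm [8] uses $O(d\log(kn))$ queries. Superlogarithmic lower bounds at fixed distance must therefore restrict $\mathcal H$.

### 2.2 Two lemmas

The first lemma is a standard argument, in the style of approximate fingerprints [2] and certificates [4, 6]. Hiding one deleted variable among many candidates, as we will do, is also the idea of Theorems 6 and 7 in [10].

**Lemma 1** *Let $g\notin\mathcal H$. Suppose that a random target $\psi$, always within $d$ edits of a fixed $\varphi$, satisfies $\Pr[\psi(x)\ne g(x)]\le\varepsilon$ for every $x$. Then $Q_F(\mathcal H,n,d)\ge 1/(2\varepsilon)-1$.*

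**PROOF.** For each $h\in\mathcal H$ fix a point $x_h$ with $h(x_h)\ne g(x_h)$. The teacher returns $x_h$ whenever it is a valid counterexample to $h$.

Fix the random bits of a learner that makes at most $q$ queries, and run it with the answers of $g$. Collect its membership queries and the points $x_h$ for its hypotheses and its output, if any. This gives at most $q+1$ points. If $\psi$ agrees with $g$ on all of them, the real run is the same and the learner fails. So the success probability is at most $(q+1)\varepsilon$. □

The second lemma proves that a function needs many units. Fix $K\geq1$ and put $R=3K^4$. Suppose that $X$ is partitioned into *blocks* and that $g$ is invariant under permutations within blocks. Let $S$ be a nonempty union of blocks. We call $(S,\theta)$ a *wall* of $g$ if there is a point $z$, its *center*, such that

- $z(S)=\theta$;
- $z$ has at least $R$ ones and at least $R$ zeros in every block;
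- on the Hamming ball of radius $R$ around $z$, the function $g$ equals $\mathrm{TH}_S^\theta$ or equals its negation.

A representation of $g$ may use supports that split the blocks. We handle these by anticoncentration, a familiar tool for threshold circuits (see [7]).

**Lemma 2** *Suppose that $g$ is a function of $\mathrm{TH}_{S_p}^{\theta_p}$, $p=1,\dots,K$. For every wall $(S,\theta)$ there is a $p$ with $\theta_p=\theta$ and $|S_p\triangle S|<R$. Different walls receive different indices, so $g$ has at most $K$ walls.*

**PROOF.** Start with $Z=\emptyset$ and all indices unmarked. While there is an unmarked $p$ for which one of the sets

$$(S_p\triangle S)\setminus Z,\qquad (S_p\cap S)\setminus Z$$

has fewer than $2K^3$ elements, mark $p$ and add that set to $Z$.

Give each index $p$ that remains unmarked $K^2$ *switches*. A switch for $p$ is either one variable of $S_p\setminus S$, or a pair consisting of a variable of $S\setminus S_p$ and a variable of $S\cap S_p$. The switches can be chosen disjoint from one another and from $Z$, because before each choice they occupy fewer than $2K^3$ variables. Together with $Z$ they occupy at most $2K^4$ variables. Since $|S|\ge2R$, we can choose one further variable $v\in S$.

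At most $R$ variables have been selected. By permuting the center $z$ within blocks, we may therefore assume that:

- $z$ is zero on $Z$ and one at $v$;
- in each switch for $p$, the variable in $S_p$ is zero and the other variable, if present, is one.

Obtain $x$ from $z$ by flipping each switch independently with probability $1/2$, where flipping a pair flips both variables. Then $x(S)=\theta$, and both $x$ and $x\setminus\{v\}$ lie in the ball around $z$. So $g$ differs on these two points, and some $p$ satisfies

$$v\in S_p\quad\text{and}\quad x(S_p)=\theta_p. \tag{2}$$

Let $p$ be unmarked, and condition on the switches of all other indices. Then $x(S_p)$ is a constant plus a binomial variable with $K^2$ trials and parameter $1/2$. Each value of this variable has probability less than $1/K$. Hence for some outcome no unmarked index satisfies (2), and a marked index $p$ does.

Since $v\in(S_p\cap S)\setminus Z$, the marking rule gives $S_p\triangle S\subseteq Z$. Thus $|S_p\triangle S|<R$ and $\theta_p=x(S_p)=x(S)=\theta$.

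The last assertion holds because different unions of blocks differ in at least $2R$ variables. □

## 3 Revising networks: Monotone output gates

### 3.1 One deletion

We first isolate the property of the output gate that the construction uses. The inputs of $F$ are denoted $\xi_1,\dots,\xi_k$.

**Lemma 3** *Let $F$ be monotone, depend on all its $k$ inputs, and be neither their AND nor their OR. After renumbering the inputs, there is a vector $\tau=(\tau_2,\dots,\tau_k)$ with the following properties, where $\tau'$ is $\tau$ with $\tau_2$ flipped.*

*(a) The restriction $F|_{\xi_2=\tau_2}$ depends on all its $k-1$ inputs.*

*(b) $F(0,\tau)=F(1,\tau)$ and $F(0,\tau')\ne F(1,\tau')$.*

**PROOF.** We use a classical fact on essential variables (see [9]). If $G$ has at least two inputs and depends on all of them, then some restriction $G|_{\xi_i=a}$ depends on all remaining inputs. Call such a pair $(i,a)$ *good*.

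To prove the fact, choose $(i,a)$ so that the set $I$ of relevant inputs of $G|_{\xi_i=a}$ is largest. Suppose that $j\notin I\cup\{i\}$. Both restrictions of $G$ on $\xi_j$ depend on every input in $I$. One of them also depends on $\xi_i$, since otherwise both equal $G|_{\xi_i=a}$ and $G$ ignores $\xi_j$. This contradicts maximality.

Next we find a good pair for $F$ such that $F|_{\xi_i=1-a}$ is nonconstant. If no restriction of one input makes $F$ constant, any good pair works. Otherwise, by monotonicity and up to duality, $F=\xi_1\vee\dots\vee\xi_p\vee G$ with $p\ge1$ and $G$ a function of the remaining inputs. Take $p$ maximal. Then $G$ has at least two inputs, and no restriction of one input makes it identically one. A good pair for $G$ now works for $F$.

The functions $F|_{\xi_i=a}$ and $F|_{\xi_i=1-a}$ are distinct, monotone and nonconstant. On a maximal chain through a point where they differ, each changes value once, and they do so on different edges. Take the edge on which the second one changes. Call its direction $1$, rename $i$ as $2$, put $\tau_2=a$, and let the edge determine $\tau_3,\dots,\tau_k$. □

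**Theorem 4** *There is an absolute constant $c$ such that, for every $F$ as in Lemma 3 and $n\ge ck^5$,*
$$Q_F(\mathcal G_k,n,1)=\Omega(n/k^4).$$
*In particular, for each fixed such $F$, proper revision at distance one takes $\Theta(n)$ queries.*

**PROOF.** Put $K=k$, $R=3k^4$, $M=2R$ and $m=\lfloor(n-10Mk)/4\rfloor$. Choose $c$ so that $m\ge100M$ and $m\geq n/8$. Use a block $C$ of size $m$, blocks $B_3,\dots,B_k$ of size $10M$, and a block $W$ containing the remaining variables, so $|W|\ge3m$. Write $y=x(C)$, $w=x(W)$ and $b_l=x(B_l)$. The initial units are

$$T_1=[y+w\ge2m],\qquad
T_2=\begin{cases}[y\ge m-2M]&\text{if }\tau_2=0,\\ [w\ge m+2M]&\text{if }\tau_2=1,\end{cases}$$

$$T_l=\begin{cases}[w+b_l\ge2m+2M]&\text{if }\tau_l=0,\\ [y+b_l\ge6M]&\text{if }\tau_l=1\end{cases}\qquad(3\le l\le k).$$

These definitions give

$$y\ge10M\ \text{ and }\ y+w<2m+2M\quad\Longrightarrow\quad T_l=\tau_l\ \text{ for all }l\ge3. \tag{3}$$

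The target $\psi_v$ deletes a uniformly random $v\in C$ from $T_1$. Define
$$g=F(T_1',T_2,\dots,T_k),\qquad T_1'=\bigl[\,y+w\ge2m+[y>m/2]\,\bigr].$$

*The target usually agrees with $g$.* If $\psi_v(x)\ne g(x)$, then $y+w=2m$ and $x_v\ne[y>m/2]$. If moreover $10M\le y<m-2M$, then $(T_2,\dots,T_k)=\tau$ and the first unit does not affect the output. So a disagreement requires $y<10M$ or $y\ge m-2M$. In either case at most $10M$ choices of $v$ cause it. We may take $\varepsilon=10M/m$.

*The function $g$ has $k+1$ walls.* First consider centers with $y=2M$ and $y+w\in\{2m-M,\,2m,\,2m+M\}$. On their balls, $T_1'=T_1$ and $T_2=\tau_2$. The three choices put the count of $T_1$ at $M$ below its threshold, at its threshold, or at $M$ above it. For each choice, values $b_l\in[2M,6M]$ independently give the same three options for every $T_l$ with $l\ge3$.

For any $j\ne2$, put $T_j$ at its threshold. By Lemma 3(a), the other units can be set so that $F$ is sensitive to input $j$. Hence the support and threshold of $T_j$ form a wall. This gives $k-1$ walls, including $(C\cup W,2m)$.

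Next take $y=m-M$, $w=m+M+1$ and all $b_l=M$. By (3) and the definition of $T_2$, we have $(T_2,\dots,T_k)=\tau'$ throughout the ball. So $(C\cup W,2m+1)$ is a wall.

Finally, Lemma 3(b) implies that $F(\beta,\tau)\ne F(\beta,\tau')$ for some $\beta\in\{0,1\}$. Put $T_2$ at its threshold and all $b_l=M$. Take $y+w=2m-M$ if $\beta=0$, and $y+w=2m+M$ if $\beta=1$. Then $m-3M\le y\le m-M$. Throughout the ball, $T_1'=\beta$ and (3) applies. So $T_2$ also gives a wall.

These $k+1$ walls are distinct, so $g\notin\mathcal G_k$ by Lemma 2. Lemma 1 gives the lower bound, and (1) gives the matching upper bound for fixed $F$. □

### 3.2 Larger hypotheses

The function $g$ above has only one wall too many. One might hope that a few additional units in the hypotheses would restore efficiency. For majority gates, exponentially many are necessary.

**Theorem 5** *Let $1<r<k$, let $F=[\xi_1+\dots+\xi_k\ge r]$, and put*
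$$K=\binom{k-1}{r-1}+k-2,\qquad d=2^{k-1}-1.$$
*There is an absolute constant $c$ such that $Q_F(\mathcal G_K,n,d)\ge n/2^{ck}-1$ for all $n\geq 2^{ck}$.*

**PROOF.** Put $R=3K^4$ and $M=2R+2^k$, so $M=2^{O(k)}$. Take blocks $C_1,\dots,C_{k-1}$ of size $m=\lfloor n/(k-1)\rfloor$, where we may assume $m\ge10kM$. Leftover variables are unused and can be set to zero in any representation, so we take $X$ to be the union of the blocks. Write $y_i=x(C_i)$. The initial units are

$$T_i=[y_i\ge2M]\quad(i<k),\qquad T_k=[|x|\ge t],$$

where $t=(r-1)(m-2M)+(k-r)M$.

The target $\psi_D$ deletes from $T_k$ a set $D$ consisting of $2^{i-1}$ uniformly chosen variables of each $C_i$. Thus $|D|=d$. Let
$$\sigma=\sigma(x)=\{i:y_i\ge2M\},\qquad e(\sigma)=\sum_{i\in\sigma}2^{i-1}.$$
Define $g(x)=1$ if and only if

$$|\sigma|\ge r,\qquad\text{or}\qquad|\sigma|=r-1\ \text{ and }\ |x|\ge t+e(\sigma).$$

If $\psi_D(x)\ne g(x)$, then $|\sigma|=r-1$, $|x|\ge t$ and $x(D)\ne e(\sigma)$. The last condition means that $D$ contains a one of $x$ in a block outside $\sigma$, or a zero of $x$ in a block of $\sigma$. There are at most $2M(k-r)$ such ones. The number of such zeros is at most
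$$(r-1)m-t+2M(k-r)\le2kM.$$
Each variable lies in $D$ with probability at most $2^{k-2}/m$. We may therefore take $\varepsilon=2^kkM/m$.

It remains to count walls. For a set $\sigma$ of size $r-1$, take $y_i=m-2M$ for $i\in\sigma$ and $y_i=M$ otherwise. Add $e(\sigma)\leq M$ ones to one block of $\sigma$. The resulting point has weight $t+e(\sigma)$, and $\sigma(x)=\sigma$ throughout its ball. Hence $(X,t+e(\sigma))$ is a wall. The numbers $e(\sigma)$ are distinct, so there are $\binom{k-1}{r-1}$ such walls.

For each $i<k$, take $y_i=2M$, give $r-1$ other blocks $3M$ ones each, and give every remaining block $M$ ones. On the ball around this point, $|x|<t$ and $g=T_i$. This gives $k-1$ more walls.

Thus $g$ has at least $K+1$ walls. Lemmas 2 and 1 complete the proof. □

The next result shows that the exponential order of $K$ is correct at this distance. Its algorithm is the usual combination of halving and membership queries [4, 6]. The work lies in bounding the size of the majority hypothesis.

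**Proposition 6** *For every $F$ with $k$ inputs, every $d\geq1$, and $K=7\cdot4^kd$,*
$$Q_F(\mathcal G_K,n,d)=O(4^kd\log(kn)).$$

**PROOF.** Put $\varepsilon=4^{-k-1}$. Let $V$ be the set of networks within $d$ edits of $\varphi$ that agree with all answers so far. If there is a point at which each value is taken by at least $\varepsilon|V|$ members, query it. Otherwise ask an equivalence query on the pointwise majority $g$ of $V$.

Every query except the last removes at least an $\varepsilon$ fraction of $V$. Initially $|V|$ is at most the right side of (1), so the query bound follows. We must show that $g\in\mathcal G_K$ whenever it is queried. At that time, fewer than $\varepsilon|V|$ members disagree with $g$ at any given point.

Call two variables equivalent if swapping them preserves $g$. There are at most $2^k$ equivalence classes. Otherwise take $2^k+1$ pairwise inequivalent variables, and for each pair take two points witnessing their inequivalence. These are fewer than $1/\varepsilon$ points, so some member of $V$ agrees with $g$ on all of them. But two of the chosen variables belong to exactly the same supports of that member, a contradiction.

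Refine these classes by membership in the supports $S_1,\dots,S_k$ of $\varphi$. This gives at most $4^k$ blocks. Obtain $\psi$ by choosing a uniform member of $V$ and permuting each block uniformly at random. Both $g$ and $\varphi$ are invariant under these permutations. So $\Pr[\psi(x)\ne g(x)]<\varepsilon$ for every $x$, and the set $D$ of variables added or deleted in $\psi$ has size at most $d$.

Let $\theta_j$ be the $j$th threshold of $\psi$. By taking quantiles, choose a set $\Theta_j$ of at most $4k$ integers such that any interval disjoint from $\Theta_j$ contains $\theta_j$ with probability at most $1/(4k)$. List the following functions:

- $[x(B)\ge\lceil i|B|/(4d)\rceil]$, for every block $B$ and $1\le i\le4d$;
- $[x(S_j)\ge s]$, for every $j$ and every integer $s$ within distance $d$ of $\Theta_j$.

There are at most $4d\cdot4^k+4k^2(2d+1)\le K$ of them. It suffices to show that $g(x)=g(x')$ whenever they all agree on $x$ and $x'$.

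Permute $x'$ within blocks so that in each block one of the two points contains the other. They then differ on less than a $1/(4d)$ fraction of each block. Hence $D$ meets $x\triangle x'$ with probability at most $1/4$.

Suppose that $D$ misses $x\triangle x'$, and let $u\le u'$ be the numbers $x(S_j)$ and $x'(S_j)$ in increasing order. The edits shift both counts by the same amount, of absolute value at most $d$. So the $j$th unit of $\psi$ can separate the points only if $u<u'$ and $\theta_j\in[u+1-d,\,u'+d]$. When $u<u'$, this interval is disjoint from $\Theta_j$, because no listed function separates the points.

A union bound gives $\Pr[\psi(x)\ne\psi(x')]\le1/4+k/(4k)=1/2$. Since $2\varepsilon<1/2$, it follows that $g(x)=g(x')$. □

For the majority of an odd number $k\geq3$ of inputs and distance bound $2^{k-1}-1$, the least $K$ that permits a number of queries polylogarithmic in $n$ is therefore $2^{\Theta(k)}$.

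## 4 Further lower bounds and open problems

The bounds so far are linear in $n$. We now show that, for a suitable output gate, the exhaustive search bound (1) has the right order for every fixed $d\geq2$.

**Theorem 7** *There is a function $F:\{0,1\}^5\to\{0,1\}$ such that, for all $d\ge2$ and $n\ge3d+3$,*
$$Q_F(\mathcal N_F,n,d)\ge\frac12\binom{n-2d-1}{d}-1.$$
*Consequently, proper revision takes $\Theta(n^d)$ queries for fixed $d\ge2$, and properly learning $\mathcal N_F$ takes at least $1.46^n$ queries for large $n$.*

**PROOF.** Name the inputs $a_1,a_2,a_3,b,s$, and identify an input vector with its set $I$ of true inputs. Consider the orders

$$P_1=(b,s,a_1,a_2,a_3),\quad P_2=(a_1,a_2,a_3,s,b),\quad P_3=(a_1,s,b,a_2,a_3).$$

Let $\Pi$ be the family of their prefixes, viewed as sets and including $\emptyset$. Define
$$F(I)=\bigl(|I|+[I\notin\Pi]\bigr)\bmod2.$$
Two properties follow by inspecting $\Pi$.

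(i) If the inputs are turned on one at a time, $F$ changes at all five steps exactly when the order is $P_1$, $P_2$ or $P_3$.

(ii) The value of $s$ does not affect $F$ when the other true inputs form $\{a_1,b\}$, $\{a_1,a_2\}$ or $\{a_1,a_2,b\}$. Also, $F(\{a_1\})=1$ and $F(\{a_1,s\})=0$.

Split $X$ into $U$ of size $2d+1$ and $C$ of size $m=n-2d-1\ge d+2$. Write $u=x(U)$ and $y=x(C)$. For $D\subseteq C$, let $\psi_D$ have the units

$$a_1=[y\ge1],\quad a_2=[y\ge d+1],\quad a_3=[y\ge m],$$
$$b=[u\ge d+2],\quad s=[u+x(D)\ge2d+1].$$

The initial network is $\psi_\emptyset$. The target is $\psi_D$ for a uniformly random $D$ of size $d$.

If $y=0$ or $y=m$, then $x(D)$ is the same for all targets. Together with (ii), this shows that all targets agree outside the region $1\le y\le d$, $u\le d+1$. Inside the region, $\psi_D(x)=1$ except when $x\cap C=D$ and $u=d+1$.

Let $g$ be one in this region and equal to the common value elsewhere. Every target differs from $g$, but at any given point at most one target does. By Lemma 1, it remains to prove $g\notin\mathcal N_F$.

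Call a maximal chain of $\{0,1\}^X$ *$U$-first* if it turns on all of $U$ before any of $C$, and define *$C$-first* in the same way. On both kinds of chain, $g$ changes five times. The changes occur on arrival at the following values of $(y,u)$:

$$\begin{aligned}
U\text{-first:}&\quad(0,d+2),\ (0,2d+1),\ (1,2d+1),\ (d+1,2d+1),\ (m,2d+1);\\
C\text{-first:}&\quad(1,0),\ (d+1,0),\ (m,0),\ (m,d+1),\ (m,d+2).
\end{aligned}$$

Suppose that some $F$-network computes $g$. A unit changes at most once along a chain. So on each of these chains, exactly one unit turns on at each listed step. By (i), they do so in one of the orders $P_1,P_2,P_3$.

On a $U$-first chain, the first two units are those true at the point $U$. The three orders have different sets of first two entries, so all $U$-first chains have the same order $P$. Any variable of $U$ can be the one added at a given step of the first phase. Hence the first two units of $P$ contain $U$, and their thresholds are $d+2$ and $2d+1$. Likewise, the last three units contain $C$. Their thresholds are $1$, $d+1$ and $m$, each increased by the number of variables of $U$ in that unit.

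Let $P'$ be the order on any $C$-first chain. Its first unit has threshold $1$, so it must be the third unit of $P$. This leaves
$$(P,P')\in\{(P_1,P_2),\ (P_1,P_3),\ (P_3,P_1)\}.$$
The second unit of $P'$ has threshold at most $d+1$, so it is not among the first two units of $P$. This excludes the last two pairs.

Thus $P=P_1$ and $P'=P_2$. The $C$-first steps now show that $a_1,a_2,a_3$ have thresholds $1,d+1,m$, and so contain no variable of $U$. They also show that $b$ contains no variable of $C$ and that $s$ contains exactly $d$. The network is therefore one of the targets $\psi_D$, contradicting $\psi_D\ne g$.

The bound for fixed $d$ matches (1). For the learning bound, note that a proper learner is also a proper revision algorithm. Take $d=\lfloor(n-1)/5\rfloor$, and use $\binom{3d}{d}\ge(27/4)^d/(3d+1)$ and $(27/4)^{1/5}>1.46$. □

We turn to disjunctions. Let $\chi(q)$ be the largest absolute value of an entry in the inverse of an invertible $q\times q$ zero-one matrix. Alon and Vũ [1] proved that $\chi(q)=q^{(1/2+o(1))q}$. We use such a matrix to make one unit decisive on only two widely separated families of points.

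**Theorem 8** *Let $F$ be the OR of $k$ inputs. For all sufficiently large $k\equiv2\pmod3$, there is an $n\le k^{O(k)}$ such that*
$$Q_F(\mathcal N_F,n,1)\ge k^{(1/6-o(1))k}.$$
*In particular, no proper revision algorithm for disjunctions of threshold functions uses $2^{O(k)}\,\mathrm{poly}(d,\log n)$ queries.*

**PROOF.** Write $k=3q+5$ and $c=q+2$. Let $N$ attain $\chi(q)$, with the large entry in column $i_0$ of $N^{-1}$. Form a $(c-1)\times c$ matrix $A$ with entries $\pm1$. One row is all ones, and the others are
$$\bigl(1,\ 1-2N_{i1},\dots,1-2N_{iq},\ 1-2[i=i_0]\bigr),\qquad1\le i\le q.$$

Subtracting rows shows that a kernel vector $(\alpha_0,\alpha,\alpha_*)$ satisfies $\alpha=-\alpha_*N^{-1}e_{i_0}$, where $e_{i_0}$ is a standard basis vector. The first row then determines $\alpha_0$. So the kernel is a line and the rows are independent.

Let $\gamma$ generate the integer points of the kernel, and put $\Gamma=\max_j|\gamma_j|$. The last coordinate of $\gamma$ is a nonzero integer, so $\Gamma\ge\chi(q)$. Cramer's rule gives $\Gamma\le c!$. Reorder the columns and choose the sign so that $\gamma_1=\Gamma$.

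Put $K=k$, $R=3k^4$ and $M=3R$. For large $k$ we have $\Gamma>M$. For each $j\le c$, take blocks $B_j^+$ and $B_j^-$, both of size $m_j=|\gamma_j|+2M$. These blocks form $X$, so $n\leq k^{O(k)}$. Put $p_j=M+\max(0,-\gamma_j)$. For $\lambda\in\{0,1\}$, say that $x$ has *type $\lambda$* if
$$x(B_j^+)=p_j+\lambda\gamma_j,\qquad x(B_j^-)=m_j-x(B_j^+)\qquad\text{for all }j.$$
Points of either type have weight $t=\sum_jm_j$, with at least $M$ ones and $M$ zeros in every block. Fix a point $z$ of type $0$.

Consider the $c$ sets $B_j^+\cup B_j^-$ and the $2(c-1)$ sets $\bigcup_jB_j^{\rho_j}$, where $\rho$ is a row of $A$ or of $-A$. These are $k-1$ distinct sets, none contained in another. For each such set $S$, call $\mathrm{TH}_S^{z(S)+1}$ a *guard*. The initial network is the disjunction of the guards and $\mathrm{TH}_X^t$.

Suppose that all guards are false at $x$ and $|x|\ge t$. The first $c$ guards force $x(B_j^+)+x(B_j^-)=m_j$ for every $j$. Put $\delta_j=x(B_j^+)-p_j$. The other guards give $A\delta\le0$ and $-A\delta\le0$, so $\delta=\lambda\gamma$ for an integer $\lambda$. Since $0\le M+\lambda\Gamma\le\Gamma+2M$, we get $\lambda\in\{0,1\}$. Conversely, all guards are false on points of either type.

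The target deletes a uniformly random $v\in B_1^+$ from $\mathrm{TH}_X^t$. Let $g$ accept the points accepted by a guard, together with the points of type $0$. The target differs from $g$ only at type $0$ points with $x_v=1$ and type $1$ points with $x_v=0$. We may therefore take $\varepsilon=M/(\Gamma+2M)$.

Each guard gives a wall of $g$. To obtain a center for the guard with support $S$, add a single one to $z$ inside $S$, and reduce the count in every block outside $S$ to $R$. Every other guard contains a block outside $S$, whose count has dropped by at least $2R$. So the other guards are false throughout the ball, and the ball contains no point of type $0$.

Suppose that $g$ is a disjunction of $k$ threshold functions. By Lemma 2, $k-1$ of them have the thresholds of the guards, all of which are less than $t$. Every type $0$ point is a minimal true point of $g$. A unit accepting such a point must have threshold $t$ and contain the point in its support. So the one remaining unit accepts all type $0$ points, and it must be $\mathrm{TH}_X^t$. But this unit also accepts the type $1$ points, which $g$ rejects.

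Hence $g\notin\mathcal N_F$. Lemma 1 gives at least $\Gamma/(2M)\geq k^{(1/6-o(1))k}$ queries. □

These results do not decide the question of [10] for disjunctions with $k$ fixed. They rule out every other monotone gate apart from the dual one, and they limit the possible dependence on $k$. Two further questions arise. Can the factor $d$ be removed from the hypothesis size in Proposition 6? Does some monotone output gate satisfy a bound like that of Theorem 7?

## A Appendix: An example with three units

Take $k=3$ and $r=2$ in Theorem 5. Then $t=m-M$, and the initial network is
$$\mathrm{MAJ}\bigl([y_1\ge2M],\ [y_2\ge2M],\ [y_1+y_2\ge t]\bigr).$$
The target deletes one variable of $C_1$ and two variables of $C_2$ from the third unit.

The third unit matters only when exactly one of the first two is true. If also $y_1+y_2\ge t$, then one block is almost all ones and the other is almost all zeros. When $C_1$ is the nearly full block, the deletions almost always remove a single one, so the effective threshold is $t+1$. When $C_2$ is nearly full, the effective threshold is almost always $t+2$.

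The function $g$ describing these typical answers has the four walls
$$(C_1,2M),\quad(C_2,2M),\quad(X,t+1),\quad(X,t+2).$$
By Lemma 2, every hypothesis with three units disagrees with $g$ somewhere. A teacher that answers according to $g$ therefore always has a counterexample available, and each answer excludes only an $O(1/n)$ fraction of the original targets.
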